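\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\E{{\mathbb E}}
\def\bP{{\bf P}}
\def\bE{{\bf E}}
\def\bL{{\bf L}}
\def\bQ{{\bf Q}}
\def\cF{{\mathcal F}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Detection of a disorder with given precision in a uniformly recurrent Markov sequence: a short recursion for the boundary\\ and exact asymptotics of the value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov sequence changes its transition law at an unobservable geometric moment. The aim is to stop in a given window around that moment with maximal probability. The known solution rests on a fixed point equation whose dimension grows with the window. We dispense with this equation for uniformly recurrent chains under an exponential moment condition, when the allowed advance is at most of the order of the allowed delay. A recursion of $O(\log(1/\eps))$ steps in the state and one real variable, with one scalar threshold to be calibrated, gives a rule whose probabilities of success and of failure are both optimal up to a relative error $O(\eps)$. This holds uniformly in the prior parameter and in all allowed delays at least as long as the recursion. For non-lattice models and growing windows we also find the minimal failure probability up to a factor $1+o(1)$, however the prior parameter varies. It has two phase transitions.
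\end{abstract}

\section{Introduction}
The subject of this paper is the probability maximizing version of Shiryaev's disorder problem \cite{shi}. A sequence $X_0,X_1,\ldots$ follows one Markov transition law before a random moment $\theta$ and another from $\theta$ on. An alarm $\tau$ succeeds if it comes at most $d_1$ steps after $\theta$ and at most $d_2$ steps before it. Such criteria arise in monitoring problems where a late alarm is useless (see Gu\'epi\'e et al.\ \cite{gfn}).

Bojdecki \cite{boj} introduced the criterion for independent observations (see also Bojdecki and Hosza \cite{bh}). Sarnowski and Szajowski \cite{ss} solved the Markov case with $d_1=d_2=d$, and Ochman-Gozdek et al.\ \cite{oss} allowed $d_1\ne d_2$ and an atom of the prior at zero. In these papers the boundary is a function of $d_1+1$ observations, defined as a limit of iterated integrals. The value is an integral involving that function, and its size is not determined.

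For a window of one observation, Pollak and Krieger \cite{pk} and Moustakides \cite{mou} proved optimality of Shewhart's rule under false alarm constraints. For longer windows and independent data, Tajer and Heydari \cite{th} solve a related constrained problem, again with an implicit boundary of growing dimension. They also show that a constant boundary is first-order optimal for sufficiently long windows. Muravlev et al.\ \cite{msz} treat the window criterion for fractional Brownian motion numerically. In the related problem of frame synchronization, Chandar et al.\ \cite{ctw} found the first-order threshold between success and failure, and it is given by a Kullback--Leibler divergence.

Theorem \ref{main} strengthens both parts of the theorem of \cite{ss}. We assume uniform recurrence, an exponential moment condition and $d_2=O(d_1)$.
\begin{itemize}
\item \emph{The rule.} We compare the likelihood ratio of the last $d_1+1$ transitions with a boundary obtained in $k=O(\log(1/\eps))$ steps of a recursion which does not involve the window. One scalar has to be calibrated. If $k\le d_1$, the loss is $O(\eps)\min(V,1-V)$, where $V$ is the value. The constants depend neither on the window nor on the prior parameter, so the bound is informative however small $V$ or $1-V$ is.
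\item \emph{The value.} For non-lattice models we find $1-V$ up to a factor $1+o(1)$ as $d_1\to\infty$, for every behaviour of the prior parameter. There are three regimes. We also find $V$ up to such a factor in a range where it is exponentially small.
\end{itemize}
The usual constant-boundary rules do not achieve this. For independent non-lattice data, a symmetric window and a fixed prior in the middle regime, the CUSUM and Shiryaev rules fail exponentially more often than the optimal rule. So does the statistic of \cite{ss} with a constant boundary. The plain moving likelihood ratio rule loses a factor bounded away from one.

Several tools are borrowed. Moving likelihood ratio rules are classical (Lai \cite{lai}, see also \cite{gfn}). The recursion can be viewed as a one-sided test with a random deadline, in the spirit of Frazier and Yu \cite{fy}. Exponential tilting followed by a local limit argument goes back to Bahadur and Ranga Rao \cite{br}, and its use to isolate a local constant follows Siegmund and Yakir \cite{sy}. The limit theorems for the chain come from the spectral method of Nagaev \cite{nag}.

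Section \ref{form} sets up the model. Section \ref{sol} contains the lemmata and the main theorem. Section \ref{ex} gives examples and the comparison with classical rules. The appendix collects the limit theorems used.

\section{Formulation of the problem}\label{form}
The observations take values in a measurable space $(\E,\mathcal B)$ with a $\sigma$-finite measure $\mu$, and $\cF_n=\sigma(X_0,\ldots,X_n)$. Under $\bP_x$ we have $X_0=x$ and
\[
\bP_x(\theta=j)=p^{j-1}q,\qquad q=1-p\in(0,1),\quad j\ge1 .
\]
Given $\theta$, the step from $X_{n-1}$ to $X_n$ has density $f^0_{X_{n-1}}$ if $n<\theta$ and $f^1_{X_{n-1}}$ if $n\ge\theta$. Both densities are positive and jointly measurable. We write $\bP^i_x$ for the law of the chain which uses $f^i$ throughout. The subscript $m$, as in $\bP^i_m$, means that $X_0$ has the law of the last state before the disorder,
\[
m=m_x=q\sum_{j\ge0}p^j\,\bP^0_x(X_j\in\cdot\,).
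\]
For a stopping time $\tau$, where $\tau=\infty$ counts as a failure, put
\[
R_x(\tau)=1-\bP_x(-d_1\le\theta-\tau\le d_2),\qquad R_x=\inf_\tau R_x(\tau),\qquad V_x=1-R_x .
\]
We use the notation
\begin{gather*}
N=d_1+1,\qquad A=p^{N+d_2}/q,\qquad \ell(x,y)=f^1_x(y)/f^0_x(y),\qquad \ell_n=\ell(X_{n-1},X_n),\\
S_n=\sum_{j=1}^n\log\ell_j,\qquad \Lambda_n=e^{S_n-S_{n-N}}\quad(n\ge N).
\end{gather*}

The following conditions are assumed throughout.
\begin{itemize}
\item[(A1)] There are positive probability densities $g^0,g^1$ and a constant $C_0$ such that $C_0^{-1}g^i(y)\le f^i_x(y)\le C_0g^i(y)$ for all $x,y,i$. The densities $f^0$ and $f^1$ differ on a set of positive $\mu\otimes\mu$ measure.
\item[(A2)] The function $g_s=(g^0)^{1-s}(g^1)^s$ is integrable for $s$ in an open interval $J\supset[0,1]$.
\item[(A3)] $d_2\le\lambda N$ for a fixed $\lambda$.
\end{itemize}
Condition (A1) is uniform recurrence. It covers independent observations with distinct equivalent laws, and finite chains with distinct positive transition matrices. Put
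\[
\Theta(x,y,y',z)=\log\frac{\ell(x,y)\ell(y,z)}{\ell(x,y')\ell(y',z)} .
\]
The model is \emph{non-lattice} if there is no $\xi\ne0$ with $e^{i\xi\Theta}=1$ almost everywhere. For independent data this is the usual condition on $\log\ell_1$. We assume it only where stated.

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $f^0,f^1,\lambda$ and on a compact range of $s$. They never depend on $p,d_1,d_2$ or the initial state.

For $s\in J$ let $e^{\psi(s)}$ be the leading eigenvalue of
\[
\bL_sv(x)=\int f^0_x(y)\ell(x,y)^sv(y)\,\mu(dy).
\]
Let $h_s$ be the eigenfunction and $\nu_s$ the eigenmeasure, with $\nu_s(\E)=\int h_s\,d\nu_s=1$. By Lemma \ref{spec}, $c\le h_s\le C$, $\psi''>0$ and $\psi(0)=\psi(1)=0$. The numbers $I_0=-\psi'(0)>0$ and $I_1=\psi'(1)>0$ are the two Kullback--Leibler rates.

Let $\bP^s_x$ be the law of the chain with transition density
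\[
f^s_x(y)=e^{-\psi(s)}f^0_x(y)\ell(x,y)^sh_s(y)/h_s(x).
\]
For $s=0,1$ this agrees with the earlier notation. For $\cF_n$-measurable $F\ge0$,
\begin{equation}\label{tilt}
\bE^0_yF=e^{n\psi(s)}h_s(y)\,\bE^s_y\big[Fe^{-sS_n}/h_s(X_n)\big],
\qquad\text{so that}\quad \bE^0_ye^{sS_n}\le Ce^{n\psi(s)} .
\end{equation}
The natural scale of our estimates is
\[
B_s(u)=\frac{u^{1-s}e^{N\psi(s)}}{\sqrt{2\pi N\psi''(s)}} .
\]

We now define the boundary. For $w>0$, $y\in\E$ and positive numbers $l_1,l_2,\ldots$ let $G_0=1$ and
\begin{equation}\label{G}
G_{k+1}(w,y;l_1,l_2,\ldots)=q+p\int\big(G_k(w',z;l_2,l_3,\ldots)-w'\big)^+f^0_y(z)\,\mu(dz),
\qquad w'=\frac{w\,\ell(y,z)}{l_1}.
\end{equation}
For given $l_j$ this is a recursion in $(w,y)$ only, and $G_k$ uses only $l_1,\ldots,l_k$. By induction, $G_k$ has values in $[q,1]$, decreases with $k$, and is convex and nonincreasing in $w$. Hence $|w\,\partial_wG_k|\le1$, that is, $G_k$ is $1$-Lipschitz in $\log w$. Put $G=\lim_kG_k$. For $k\le d_1$ and $u,\eps>0$ define
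\begin{align}
T^{k,u}_n&=u\,G_k(\Lambda_n/u,X_n;\ell_{n-N+1},\ldots,\ell_{n-N+k}),\nonumber\\
\tau(k,\eps,u)&=\inf\{n\ge N:\ \Lambda_n\ge T_n^{k,u}-\eps u\}.\label{rule}
\end{align}
The decision thus depends on $\Lambda_n$, on $X_n$ and on the $k$ oldest likelihood ratios in the window.

Finally, for a function $\phi\ge0$ on $(0,\infty)\times[0,1]$ put
\[
\Gamma_\phi(y)=h_s(y)\,\bE^s_y\int_\E\int_0^\infty\phi\big(w,G(w,z;\ell_1,\ell_2,\ldots)\big)\,\frac{dw}{w^{1+s}}\,\nu_s(dz).
\]
Let $\phi_s(w,g)=w\wedge g$ for $0<s<1$ and $\phi_s(w,g)=(w-g)^+$ for $s>1$. The constant in our asymptotic formulas is
\[
K_x(s,p)=\int\Gamma_{\phi_s}\,dm_x .
\]
It does not depend on $d_1,d_2$. We do not have a closed form for it.

\section{Solution of the problem}\label{sol}
The first two lemmata restate the solution of \cite{ss,oss} in terms of the failure probability, together with the exact loss of an arbitrary rule. They do not use (A1)--(A3).

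\begin{lemma}\label{risk}
The rule $\max(\tau,N)$ is no worse than $\tau$. For $\tau\ge N$,
\begin{equation}\label{R}
R_x(\tau)=q\,\bE^0_x\Big[Ap^{\tau-N}+\sum_{N\le n<\tau}p^{n-N}\Lambda_n\Big].
\end{equation}
\end{lemma}
\begin{proof}
If $\tau<N$ succeeds, then $1\le\theta\le N+d_2$, so stopping at $N$ succeeds too.

An early alarm has probability $\sum_np^{n+d_2}\bP^0_x(\tau=n)$, which is the first term of (\ref{R}). Given $\theta=j$, the alarm is late when $\tau>n$, where $n=j+N-1$. On $\cF_n$ this conditional law has density $\Lambda_n$ with respect to $\bP^0_x$. Since $\bP_x(\theta=j)=qp^{n-N}$, we obtain the second term.
\end{proof}

\begin{lemma}\label{opt}
There are variables $T_n\in[qA,A]$, $n\ge N$, each the same function of $(X_{n-N},\ldots,X_n)$, such that
\begin{align}
T_n&=qA+p\,\bE^0\big[(T_{n+1}-\Lambda_{n+1})^+\mid\cF_n\big]\label{rec}\\
&=A-\sum_{j\ge1}p^j\,\bE^0[\Lambda_{n+j}\wedge T_{n+j}\mid\cF_n].\label{ser}
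\end{align}
Moreover,
\begin{equation}\label{val}
R_x=\bE^0_m[\Lambda_N\wedge T_N],\qquad V_x=\bE^0_m(\Lambda_N-T_N)^+,
\end{equation}
and for every $\tau\ge N$,
\begin{equation}\label{loss}
R_x(\tau)-R_x=q\,\bE^0_x\sum_{N\le n<\tau}p^{n-N}(\Lambda_n-T_n)^+
+q\,\bE^0_x\big[p^{\tau-N}(T_\tau-\Lambda_\tau)^+\big].
\end{equation}
\end{lemma}
\begin{proof}
Iterate the right side of (\ref{rec}), starting from the constant $A$. The iterates decrease and stay in $[qA,A]$, so their limit solves (\ref{rec}). This equation can be written as
\[
A-T_n=p\,\bE^0[A-T_{n+1}+\Lambda_{n+1}\wedge T_{n+1}\mid\cF_n],
\]
and iteration gives (\ref{ser}).

Let $H=q\sum_{n\ge N}p^{n-N}\bE^0_x[\Lambda_n\wedge T_n]$. By the Markov property, $H=\bE^0_m[\Lambda_N\wedge T_N]$. Splitting the series at $\tau$ and using (\ref{ser}), we get
\[
H=q\,\bE^0_x\Big[\sum_{N\le n<\tau}p^{n-N}(\Lambda_n\wedge T_n)+p^{\tau-N}(\Lambda_\tau\wedge T_\tau+A-T_\tau)\Big].
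\]
By (\ref{R}), $R_x(\tau)-H$ therefore equals the right side of (\ref{loss}). That expression is nonnegative, and it vanishes for $\tau=\inf\{n\ge N:\Lambda_n\ge T_n\}$. Hence $H=R_x$. The formula for $V_x$ follows from $\bE^0_m\Lambda_N=1$.
\end{proof}

Put $U_j=\bE^0[\Lambda_{N+j}\wedge T_{N+j}\mid\cF_N]$. The Markov property gives $\sum_{j\ge N}p^jU_j=p^NR_{X_N}/q$, so
\begin{equation}\label{split}
T_N=A-\frac{p^N}{q}R_{X_N}-\sum_{j=1}^{N-1}p^jU_j .
\end{equation}
We shall see that the first two terms are almost constant. Define
\begin{equation}\label{t}
t=A-\frac{p^N}{q}\inf_yR_y,\qquad
\eta=\frac1t\max\Big\{q(A-t),\ \frac{p^N}{q}\sup_{y,z}|R_y-R_z|\Big\}.
\end{equation}
Then (\ref{split}) yields
\begin{equation}\label{level}
qA\le T_n\le t\le A,\qquad t-T_N\le\eta t+\sum_{j=1}^{N-1}U_j .
\end{equation}
Define $p_0\in(0,1)$ by $(1+\lambda)\log p_0=\psi(1/2)$. Since $t\ge qA\ge p^{(1+\lambda)N}$,
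\begin{equation}\label{p0}
\log t\ge N\psi(1/2)\qquad\text{if }p>p_0 .
\end{equation}

\begin{lemma}\label{eta}
We have $\sup_{y,z}|R_y-R_z|\le Cq$, $\ qt\le CV_x$ and $\eta\le Ce^{-cN}$.
\end{lemma}
\begin{proof}
Let $\beta(y)=\bE^0_y[\Lambda_N\wedge T_N]$ and $\bar\beta=\sup\beta$. Since $\Lambda_N\wedge t\le(t\Lambda_N)^{1/2}$, (\ref{tilt}) gives
\[
\bar\beta\le\min\{1,\ t,\ Ct^{1/2}e^{N\psi(1/2)}\}.
\]
By (\ref{val}), $R_y=q\sum_jp^j\bE^0_y\beta(X_j)$. By (A1), the oscillation of $y\mapsto\bE^0_y\beta(X_j)$ is at most $(1-C_0^{-1})^j\bar\beta$. So $|R_y-R_z|\le Cq\bar\beta$, which proves the first claim.

The rule $\tau=N$ shows that $V_x\ge q$. Hence
\[
qt=p^N(p^{d_2}-\inf_yR_y)\le\sup_yV_y\le V_x+Cq\le CV_x.
\]

Finally, $q(A-t)\le p^N\bar\beta$, so $\eta\le Cp^N\bar\beta/t$. For $p\le p_0$ this is at most $Cp_0^N$. For $p>p_0$ it is at most $Ce^{N\psi(1/2)/2}$ by (\ref{p0}).
\end{proof}

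The next lemma compares the recursion (\ref{G}) with the optimal boundary.

\begin{lemma}\label{comp}
For $0\le k<N$ and $u>0$ we have $|T^{k,u}_n-T^{k,t}_n|\le|u-t|$ and
\begin{equation}\label{cmp}
T_n^{k,t}-T_n\ge-k\eta t,\qquad
T^{k,t}_N-T_N\le(k+1)\eta t+\sum_{k<j<N}p^jU_j .
\end{equation}
For all $k\ge0$ and $r\in[0,1]$,
\begin{equation}\label{Gk}
0\le(G_k-G)(w,z;l_1,l_2,\ldots)\le Cw^r\sum_{j>k}e^{j\psi(r)}(l_1\cdots l_j)^{-r}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\Lambda_{n+1}=\Lambda_n\ell_{n+1}/\ell_{n-N+1}$, and $\ell_{n-N+1},\ldots,\ell_n$ are $\cF_n$-measurable. Hence (\ref{G}) gives $T^{0,u}_n=u$ and
\[
T^{k,u}_n=qu+p\,\bE^0\big[(T^{k-1,u}_{n+1}-\Lambda_{n+1})^+\mid\cF_n\big],\qquad 1\le k<N .
\]
The first claim follows by induction. Comparing with (\ref{rec}) and using $T_n\le t\le A$, induction also gives
\[
-kq(A-t)\le T^{k,t}_n-T_n\le p^k\,\bE^0[t-T_{n+k}\mid\cF_n].
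\]
For $n=N$, by (\ref{ser}), the right side equals
\[
-p^k(A-t)+\frac{p^N}{q}R_{X_N}+\sum_{k<j<N}p^jU_j .
\]
Since $p^NR_{X_N}/q\le A-t+\eta t$ and $1-p^k\le kq$, we obtain (\ref{cmp}).

For (\ref{Gk}), run the chain under $\bP^0_z$. Put $w_j=we^{S_j}/(l_1\cdots l_j)$ and $G^{(j)}=G(w_j,X_j;l_{j+1},\ldots)$. As in (\ref{ser}),
\[
1-G^{(k)}=\sum_{j>k}p^{j-k}\,\bE^0[w_j\wedge G^{(j)}\mid\cF_k].
\]
The same induction as above gives
\[
G_k-G\le\bE^0_z[1-G^{(k)}]\le\sum_{j>k}\bE^0_zw_j^r,
\]
and (\ref{tilt}) completes the proof.
\end{proof}

From now on $Z=S_N-\log t$. Under a tilted law the terms $U_j$ decay geometrically, at a rate which does not depend on $p$.

\begin{lemma}\label{decay}
Let $s$ range over a compact subset of $J\cap(0,\infty)$. Put
\[
r=s\wedge1,\qquad \gamma=s/r-1/2,\qquad M_j=e^{j\psi(r)-rS_j}.
\]
Then $U_j\le Cte^{rZ}M_j$ for $1\le j<N$. For all $y\in\E$, $k\ge0$ and real $a$,
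\begin{equation}\label{mom}
\bE^s_y\Big(\sum_{j>k}M_j\Big)^\gamma\le Ce^{-ck},\qquad
\bE^s_y\Big[\Big(\sum_{k<j<N}M_j\Big)^\gamma;\ a-1\le Z\le a\Big]\le\frac{Ce^{-ck}}{\sqrt N}.
\end{equation}
If $N\ge C$, then for all $w>0$ and $z\in\E$,
\begin{equation}\label{low}
\bP^s_y\big(T_N<t/2,\ a-1\le Z\le a\big)\le\frac{Ce^{r\gamma a}}{\sqrt N},\qquad
\bP^s_y\big(G(w,z;\ell_1,\ell_2,\ldots)<1/2\big)\le Cw^{r\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\Lambda_{N+j}\wedge T_{N+j}\le t(\Lambda_{N+j}/t)^r$ and $\Lambda_{N+j}/t=e^{Z-S_j}e^{S_{N+j}-S_N}$. Now (\ref{tilt}) gives the bound on $U_j$.

Since $s-r\gamma=r/2$, (\ref{tilt}) also gives
\[
\bE^s_yM_j^\gamma\le C\exp\big\{j[\gamma\psi(r)+\psi(r/2)-\psi(s)]\big\}.
\]
The bracket equals $\psi(s/2)-\psi(s)/2$ for $s\le1$ and $\psi(1/2)-\psi(s)$ for $s\ge1$. By strict convexity it is at most $-c$.

Next we show that $\bE^s_y[M_j^\gamma;\,a-1\le Z\le a]\le Ce^{-cj}/\sqrt N$. For $j\le N/2$, condition on $\cF_j$ and apply the concentration bound (\ref{conc}) to $S_N-S_j$. For $j>N/2$, drop the restriction on $Z$ and decrease $c$. Summing over $j$ proves (\ref{mom}); use subadditivity if $\gamma\le1$ and Minkowski's inequality if $\gamma>1$.

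For $N\ge C$ we have $\eta\le1/4$. By (\ref{level}), $T_N<t/2$ then implies $e^{rZ}\sum_{0<j<N}M_j\ge c$. By (\ref{Gk}) with $k=0$, $G<1/2$ implies $w^r\sum_{j>0}M_j\ge c$. Markov's inequality gives (\ref{low}).
\end{proof}

The following estimate is the key to the relative bound on the loss. It compares the probability that a distant term $U_j$ matters with both $V_x$ and $R_x$.

\begin{lemma}\label{key}
There is $\delta>0$, depending only on $f^0,f^1,\lambda$, such that for $p>p_0$, $C\le j<N$ and all $x,y$,
\[
\pi_j(y):=\bP^1_y\big(\Lambda_N<t,\ U_j>e^{-\delta j}t\big)\le Ce^{-cj}\min(V_x,R_x).
\]
\end{lemma}
\begin{proof}
\emph{Comparison with $V_x$.} Take $\delta<-\psi(1/2)$ and $b=\log2+4\log C_0$. Since $\bE^1_ye^{-S_j/2}=\bE^0_ye^{S_j/2}$, Markov's inequality gives
\begin{equation}\label{ch}
\bP^1_y(S_j<\delta j+b)\le Ce^{-cj}.
\end{equation}
As $U_j\le e^{S_N-S_j}$, the event in the lemma implies $S_N-S_j>\log t-\delta j$ and $S_j<\delta j$. Hence
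\[
\pi_j(y)\le Ce^{-cj}H,\qquad H=\sup_z\bP^1_z(S_{N-j}>\log t-\delta j).
\]
By (A1), replacing the initial state changes the density of the subsequent path by a factor at most $C_0^2$. It changes $S_{N-j}$ by at most $4\log C_0$. So for every $z$,
\[
\bP^1_z(S_{N-j}>\log t-\delta j-4\log C_0)\ge C_0^{-2}H .
\]
For $j\ge C$ the probability in (\ref{ch}) is at most $1/2$. The Markov property at time $j$ then gives $\bP^1_z(\Lambda_N>2t)\ge cH$ for all $z$. By (\ref{val}),
\[
V_x\ge\bE^0_m(\Lambda_N-t)^+\ge\tfrac12\bP^1_m(\Lambda_N>2t)\ge cH .
\]

\emph{Comparison with $R_x$.} Strict convexity gives $\psi'(0)<\psi(1/2)<\psi'(1)$, so $\psi'(s_0)=\psi(1/2)$ for some $s_0\in(0,1)$. By (\ref{p0}) there is $s\in[s_0,1]$ with $\psi'(s)=\min(N^{-1}\log t,I_1)$. We apply Lemma \ref{decay} with this $s$, so $r=s$ and $\gamma=1/2$.

Bound the indicator of $\{U_j>e^{-\delta j}t\}$ by $(e^{\delta j}U_j/t)^{1/2}$. By (\ref{tilt}), and by (\ref{mom}) summed over unit intervals,
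\[
\pi_j(y)\le C\sqrt N\,B_s(t)\,e^{\delta j/2}\,\bE^s_y\big[e^{(1-s/2)Z}M_j^{1/2};\,Z<0\big]\le Ce^{-cj}B_s(t),
\]
provided $\delta$ is small enough.

It remains to show that $R_x\ge cB_s(t)$. By (\ref{low}) we can fix $a\ge\log2$ such that, for all $z$,
\[
\bP^s_z(Z\le-a,\ T_N<t/2)\le\frac1{2\sqrt N}.
\]
On $\{Z\le-a,\ T_N\ge t/2\}$ we have $\Lambda_N\wedge T_N=\Lambda_N$. There are two cases.

If $\log t=N\psi'(s)$, then by (\ref{BE}) there is a constant $a'>a$ with $\bP^s_z(-a'\le Z\le-a)\ge1/\sqrt N$ for $N\ge C$. Now (\ref{val}) and (\ref{tilt}) give $R_x\ge ce^{-a'}B_s(t)$.

Otherwise $s=1$ and $\log t>NI_1$. Then (\ref{BE}) gives $\bP^1_z(Z\le-a)\ge1/3$ for $N\ge C$. So $R_x\ge c$, while $B_1(t)\le C$.
\end{proof}

The last lemma identifies the constant.

\begin{lemma}\label{lim}
Suppose that the model is non-lattice. Let $N\to\infty$, let $p$ vary arbitrarily, and let $s$ vary in a compact subset of $J\cap(0,\infty)\setminus\{1\}$. Let $\phi$ be either $\phi_s$ or a fixed nonnegative Lipschitz function with compact support in $(0,\infty)\times[0,1]$. If $\log t=N\psi'(s)+o(\sqrt N)$, then uniformly in $y$,
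\begin{equation}\label{limit}
t\,\bE^0_y\phi(\Lambda_N/t,T_N/t)=B_s(t)\big(\Gamma_\phi(y)+o(1)\big).
\end{equation}
Without the condition on $t$, the left side is still $O(B_s(t))$. Moreover, $c\le\Gamma_{\phi_s}\le C$.
\end{lemma}
\begin{proof}
By (\ref{tilt}), the left side divided by $B_s(t)$ equals
\begin{equation}\label{norm}
h_s(y)\sqrt{2\pi N\psi''(s)}\;\bE^s_y\big[e^{-sZ}\phi(e^Z,T_N/t)/h_s(X_N)\big].
\end{equation}

First let $\phi$ have compact support. Then (\ref{norm}) is bounded by (\ref{conc}). Fix $k$ and $\alpha>0$. By Lemmata \ref{comp} and \ref{decay},
\[
|T_N-T_N^{k,t}|/t\le(k+1)\eta+Ce^{rZ}\sum_{k<j<N}M_j .
\]
Split according to whether the last sum exceeds $\alpha$, and use (\ref{conc}) and (\ref{mom}). Replacing $T_N$ by $T^{k,t}_N$ then changes (\ref{norm}) by at most $C_\phi(\alpha+\alpha^{-\gamma}e^{-ck})+o(1)$. By (\ref{Gk}) and (\ref{mom}), replacing $G$ by $G_k$ changes $\Gamma_\phi$ by at most $C_\phi(\alpha+\alpha^{-\gamma}e^{-ck})$.

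After these replacements, condition on $\cF_k$. Apply Lemma \ref{llt} to the remaining $N-k$ steps, with $b=\log t-S_k$ and
\[
\chi(a,z)=e^{-sa}\phi\big(e^a,G_k(e^a,z;\ell_1,\ldots,\ell_k)\big)/h_s(z).
\]
The supremum, the support in $a$ and the Lipschitz constant of $\chi$ are bounded independently of $p,s,\ell_1,\ldots,\ell_k$. By (A1) and (A2), $\bE^s_y|S_k|$ is bounded for fixed $k$. So the Gaussian factor in Lemma \ref{llt} tends to $1$ in probability, uniformly in $y$. This proves (\ref{limit}) for the replaced quantities. Now let $k\to\infty$ and then $\alpha\to0$.

Next let $\phi=\phi_s$. We claim that $\{a-1\le Z\le a\}$ contributes at most $Ce^{-c|a|}$ to (\ref{norm}), for any $t$.
\begin{itemize}
\item If $s<1$, then $e^{-sZ}\phi\le e^{-c|Z|}$, and (\ref{conc}) applies.
\item If $s>1$, then $e^{-sZ}\phi\le e^{(1-s)Z}$, which suffices for $a\ge-1$. For $a<-1$ the integrand vanishes unless $T_N<t/2$. Since $r\gamma=s-1/2$, (\ref{low}) gives the bound $Ce^{a/2}$.
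\end{itemize}
The same bounds hold for the part $a-1\le\log w\le a$ of $\Gamma_\phi$. This proves the upper bounds, and a Lipschitz cutoff in $w$ reduces (\ref{limit}) to the first case.

For the lower bound on $\Gamma_{\phi_s}$ with $s>1$, use $(w-G)^+\ge(w-1)^+$. For $s<1$, (\ref{low}) gives $\bE^s_y(w\wedge G)\ge w/2$ for $w\le c$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $t$ be given by (\ref{t}).
\begin{enumerate}
\item[(a)] \emph{The rule.} There is $C$, depending only on $f^0,f^1,\lambda$, with the following property. Let
\[
0<\eps\le1/4,\qquad C\log(1/\eps)\le k\le d_1,\qquad |u-t|\le\eps u/4 .
\]
Then for every $p\in(0,1)$ and $x\in\E$, the rule $\tau=\tau(k,\eps,u)$ of (\ref{rule}) satisfies
\[
V_x-\bP_x(-d_1\le\theta-\tau\le d_2)\le C\eps\min(V_x,\,1-V_x).
\]
\item[(b)] \emph{The value.} Let $N\to\infty$, with $p$ and $d_2$ allowed to depend on $N$. In (ii) and (iv) assume that the model is non-lattice.
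\begin{enumerate}
\item[(i)] If $\limsup N^{-1}\log A\le-I_0$, then
\[
1-V_x\sim p^{N+d_2}\,\bP^0_x(S_N\ge\log A).
\]
\item[(ii)] If $\log A=N\psi'(s)+o(\sqrt N)$ with $s$ in a compact subset of $(0,1)$, then
\[
1-V_x\sim K_x(s,p)\,\frac{A^{1-s}e^{N\psi(s)}}{\sqrt{2\pi N\psi''(s)}} .
\]
\item[(iii)] If $\liminf N^{-1}\log A\ge I_1$, then
\[
1-V_x\sim\bP^1_m(S_N<\log A).
\]
\item[(iv)] If $\log(1/q)=N\big(s\psi'(s)-\psi(s)\big)$ with $s$ in a compact subset of $J\cap(1,\infty)$, then
\[
V_x\sim q\,e^{N\psi'(s)}\left(\frac{K_x(s,p)}{\sqrt{2\pi N\psi''(s)}}\right)^{1/s}.
\]
\end{enumerate}
In (ii) and (iv), $K_x(s,p)$ stays between two positive constants. Every sequence of parameters has a subsequence which falls under (i), (ii) or (iii).
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a). Put $\hat T_n=T^{k,u}_n-\eps u$. We have $16t/17\le u\le16t/15$ and $\hat T_n\le(1-\eps)u\le t$. Since $N>k\ge C\log(1/\eps)$, Lemma \ref{eta} gives $(k+1)\eta\le\eps/5$. Lemma \ref{comp} then yields
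\begin{equation}\label{hat}
\hat T_n\ge T_n-2\eps t,\qquad \hat T_N\le T_N-\frac{\eps t}2+\sum_{k<j<N}p^jU_j .
\end{equation}
Let $\Delta=R_x(\tau)-R_x$. We bound the two terms of (\ref{loss}).

By (\ref{hat}), the second term is at most $2\eps qt\,\bE^0_xp^{\tau-N}$. By Lemma \ref{eta}, and by (\ref{R}) together with $t\le A$, this is at most $2\eps\min(CV_x,\,R_x+\Delta)$.

The first term is at most
\[
q\sum_{n\ge N}p^{n-N}\bE^0_x[\Lambda_n;\,T_n<\Lambda_n<\hat T_n]=\bP^1_m(T_N<\Lambda_N<\hat T_N).
\]
On the last event, $\Lambda_N<t$ and $\sum_{k<j<N}p^jU_j>\eps t/2$. Take $C$ so large that both $\sum_{j>k}p_0^j$ and $\sum_{j>k}e^{-\delta j}$ are at most $\eps/2$. If $p\le p_0$, the event is empty, because $U_j\le t$. If $p>p_0$, it implies $U_j>e^{-\delta j}t$ for some $j$ with $k<j<N$. By Lemma \ref{key}, its probability is at most $Ce^{-ck}\min(V_x,R_x)$.

Altogether,
\[
\Delta\le C\eps\min(V_x,R_x)+2\eps\min(CV_x,\,R_x+\Delta).
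\]
Since $2\eps\le1/2$, the claim follows.

Part (b). Put $Z'=S_N-\log A$.

(i) Choose $s\ge0$ with $\psi'(s)=\max(N^{-1}\log A,-I_0)$. Then $s\to0$. Since $p^{(1+\lambda)N}\le A$, we have $q\ge c$ for large $N$. Put $H=A\,\bP^0_x(Z'\ge0)$. By (\ref{R}),
\[
R_x\ge q\,\bE^0_x[\Lambda_N\wedge A]\ge qH.
\]
Applying (\ref{R}) to the rule $\inf\{n\ge N:\Lambda_n\ge A\}$ gives
\[
R_x\le qH+A\sup_y\bP^0_y(\Lambda_N<A\le\Lambda_{N+1})+\sup_y\bE^0_y[\Lambda_N;\,Z'<0].
\]
The last term is $O(B_s(A))$ by (\ref{tilt}) and (\ref{conc}). For the middle term, fix $v\in(0,1)$ with $-v\in J$. We have $\bP^0(\Lambda_{N+1}\ge A\mid\cF_N)\le Ce^{vZ'}\ell_1^{-v}$, so this term is at most
\[
C\sqrt N\,B_s(A)\sup_y\bE^s_y\big[e^{(v-s)Z'}\ell_1^{-v};\,Z'<0\big]=O(B_s(A)).
\]
Here we conditioned on $\cF_1$ and used (\ref{conc}).

It remains to show that $H/B_s(A)\to\infty$. If $s=0$, then $\bP^0_x(Z'\ge0)\ge1/3$ for large $N$ by (\ref{BE}), so the ratio is at least $c\sqrt N$. If $s>0$, then (\ref{tilt}) and (\ref{BE}) give, for every fixed large $a$ and all large $N$,
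\[
H/B_s(A)\ge c\sqrt N\,e^{-sa}\,\bP^s_x(0\le Z'\le a)\ge e^{-sa}(ca-C).
\]
Since $s\to0$ and $a$ is arbitrary, the ratio tends to infinity.

(ii) By (\ref{val}) and strict convexity,
\[
R_y\le CA^{1-s}e^{N\psi(s)}\le Ce^{-cN}\min(1,A)
\]
for large $N$. If $q\le1/N$, then $p^{-d_2}\le C$. Otherwise $p^{-d_2}A\le N$. In both cases
\begin{equation}\label{tA}
1-t/A=p^{-d_2}\inf_yR_y\le CNe^{-cN}.
\end{equation}
So Lemma \ref{lim} applies with $\phi=\phi_s$, and $B_s(t)\sim B_s(A)$. Integrate (\ref{limit}) with respect to $m$ and use (\ref{val}).

(iii) Choose $s\le1$ with $\psi'(s)=\min(N^{-1}\log A,I_1)$. Then $s\to1$. Since $q\le1/A$, we have $p^{d_2}\to1$. Put $H=\bP^1_m(Z'<0)$. As in (i), now with the event $-a\le Z'<0$ and the weight $e^{(1-s)Z'}$, we get $H/B_s(A)\to\infty$. By (\ref{val}), (\ref{tilt}) and (\ref{conc}),
\[
R_x\le H+A\,\bP^0_m(Z'\ge0)=H+O(B_s(A)).
\]
For the lower bound, pass to a subsequence along which $t/A$ converges. If the limit is $0$, then the identity in (\ref{tA}) gives $R_x\to1$, while $H\le1$. If the limit is positive, use
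\[
R_x\ge H-\bP^1_m(t/2<\Lambda_N<A)-\bP^1_m(\Lambda_N\le t/2,\ T_N<t/2).
\]
After the change of measure (\ref{tilt}), the two subtracted terms are $O(B_s(A))$ by (\ref{conc}) and (\ref{low}), respectively.

(iv) By (\ref{t}), $qt=p^N(p^{d_2}-1+\sup_yV_y)$. Hence Lemma \ref{eta} gives
\begin{equation}\label{Vt}
V_x=qt+O(Nq).
\end{equation}
Put $t_0=e^{N\psi'(s)}$, which grows exponentially. By the choice of $s$,
\[
B_s(u)=\frac{qu\,(t_0/u)^s}{\sqrt{2\pi N\psi''(s)}} .
\]
Suppose that $t\le t_1:=t_0/N$. Apply (\ref{BE}) to the event $1\le S_N-\log t_1\le a$, with a large constant $a$. Together with (\ref{val}) and (\ref{tilt}), this gives
\[
V_x\ge\bE^0_m(\Lambda_N-t_1)^+\ge cB_s(t_1)\ge c\,qt_1N^{s-1/2}.
\]
For large $N$ this contradicts (\ref{Vt}). So $t>t_0/N$, and $V_x\sim qt$.

The bound $V_x=O(B_s(t))$ of Lemma \ref{lim} now gives $t\le Ct_0$. Therefore $\log t=N\psi'(s)+O(\log N)$, and (\ref{limit}) yields
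\[
qt\sim V_x\sim K_x(s,p)B_s(t).
\]
Solving for $t$ completes the proof.
\end{proof}

\begin{remark}
Part (a) needs the single number $t\in[qA,A]$ to relative accuracy $\eps/4$. In general this is a one-dimensional calibration. Often $u=A$ will do. Indeed, $1-t/A\le p^N$ always, because $R_y\le p^{N+d_2}$, and (\ref{tA}) holds in case (ii). So in cases (i) and (ii) the rule $\tau(d_1,e^{-cN},A)$, with $c$ small enough, has failure probability $(1+O(e^{-cN}))R_x$. In case (iv), $t\sim V_x/q$ is given by part (b).
\end{remark}

\begin{remark}
One bound holds for all positive transition densities, without (A1)--(A3). If
\[
p^{-d_2}\sup_y\bE^0_y[\Lambda_N\wedge A]\le\eps<1,
\]
then $\tau=\tau(d_1,\eps,A)$ satisfies $R_x(\tau)\le R_x/(1-\eps)$. Indeed, the induction in Lemma \ref{comp} gives $0\le T^{d_1,A}_n-T_n\le p^NR_{X_n}/q\le\eps A$. So the first term of (\ref{loss}) vanishes, and the second is at most $\eps R_x(\tau)$.
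\end{remark}

\section{Examples}\label{ex}
Let $d_1=d_2=d\to\infty$ in a non-lattice model. For fixed $p$, Theorem \ref{main} and (\ref{BE}) show a transition at $p_c=e^{-I_0/2}$:
\[
1-V_x\sim\begin{cases}
p^{2d+1}, & p<p_c,\\
\frac12\,p^{2d+1}, & p=p_c,\\
C_{x,p}\,d^{-1/2}e^{d\rho(s_*)}, & p>p_c.
\end{cases}
\]
Here $\psi'(s_*)=2\log p$, $\ \rho(s)=\psi(s)+(1-s)\psi'(s)$ and $C_{x,p}>0$. Below $p_c$ the observations are asymptotically useless, since the rule $\tau=d+1$ fails with probability $p^{2d+1}$.

The second transition concerns rare disorders. Let $\Phi$ be the standard normal distribution function. By (iii) and (\ref{BE}),
\[
V_x\to\Phi(a)\qquad\text{if}\qquad \log(1/q)=NI_1-a\sqrt{N\psi''(1)}+o(\sqrt N).
\]

For the two-state chain considered in \cite{ss}, $e^{\psi(s)}$ is the larger eigenvalue of
\[
\begin{pmatrix}0.1\cdot7^s&0.9\cdot3^{-s}\\0.8\cdot2^{-s}&0.2\cdot3^s\end{pmatrix}.
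\]
The function $\Theta$ takes the incommensurable values $\log294$ and $\log54$, so the model is non-lattice. Here $I_0\approx0.551$, $I_1\approx0.754$ and $p_c\approx0.759$.

For independent normal observations with unit variance and a shift $\sqrt{2I}$ in the mean, $\psi(s)=Is(s-1)$. Hence $p_c=e^{-I/2}$ and $\rho(s_*)=-(I-2\log p)^2/(4I)$. If $q=e^{-NIs^2}$ with fixed $s>1$, then $V_x$ has exact order $N^{-1/(2s)}e^{-NI(s-1)^2}$.

We finally show that the correction (\ref{G}) is needed. Call an adapted statistic $Y_n$ \emph{classical} if
\[
\max_{1\le j\le n}e^{S_n-S_{n-j}}\le Y_n\le\sum_{j=1}^np^{-j}e^{S_n-S_{n-j}}\qquad\text{for }1\le n\le N .
\]
This covers the CUSUM, Shiryaev--Roberts and Shiryaev statistics and their truncations to the window. Up to an affine map, the statistics of \cite{ss} and \cite{th} are among these truncations.

\begin{proposition}
Let the observations be independent and non-lattice and satisfy (A1) and (A2). Let $d_1=d_2=d$ and fix $p>p_c$. There is $\kappa>0$ such that the following holds for all large $d$ and every threshold $b$.
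\begin{enumerate}
\item[(a)] If $Y$ is classical and $\tau$ is the first $n\ge1$, or the first $n\ge N$, with $Y_n\ge b$, then $R_x(\tau)\ge e^{\kappa d}R_x$.
\item[(b)] If $\tau=\inf\{n\ge N:\Lambda_n\ge b\}$, then $R_x(\tau)\ge(1+\kappa)R_x$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a). We have $R_x=e^{N\rho(s_*)+o(N)}$. By strict convexity, $\rho(s_*)<2\log p$, and $\rho$ is strictly increasing on $[0,1]$. Fix $a>0$ with $\alpha=\bP^0(\ell_1\ge e^a)>0$, and let $\delta\in(0,a)$.

Suppose that $b\le e^{\delta N}$. If the last $\lceil\delta N/a\rceil$ ratios up to time $N$ are all at least $e^a$, then $\tau\le N$. So
\[
R_x(\tau)\ge p^{2d+1}\alpha^{\lceil\delta N/a\rceil}.
\]
For a small fixed $\delta$ this exceeds $R_x$ by an exponential factor.

Suppose that $b>e^{\delta N}$. Take $v\in(s_*,1)$ with $\psi'(v)=\log p$. By Kolmogorov's inequality, the event $\max_{n\le N}|S_n-n\log p|\le N^{2/3}$ has $\bP^v$-probability tending to $1$. On this event, $Y_n\le Ne^{2N^{2/3}}<b$ for all $n\le N$. Hence, by (\ref{tilt}),
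\[
R_x(\tau)\ge q\,\bP^1(\tau>N)\ge e^{N\rho(v)-o(N)}.
\]

Part (b). For independent data, $G=F(w/l_1;l_2,\ldots)$. In its first argument $F$ is convex and nonincreasing, with limit $q$ at infinity. Let $w^*$ be the unique root of $w=F(w/\ell_1;\ell_2,\ldots)$.

Suppose that $w^*$ equals a constant $w_0$, $\bP^{s_*}$-almost surely. The variable $\ell_1$ is nondegenerate and independent of $\ell_2,\ell_3,\ldots$. So almost surely $F(\cdot\,;\ell_2,\ldots)$ takes the value $w_0$ at two points, and convexity forces $w_0=q$. By (\ref{G}) and $G\ge q$, the equality $G=q$ at $w=q$ requires $w'\ge q$ almost surely. This means $\ell'\ge\ell_1$ for an independent ratio $\ell'$ whose law is equivalent to that of $\ell_1$, which is impossible.

Hence there are $0<w_1<w_2$ such that both $\{w^*<w_1\}$ and $\{w^*>w_2\}$ have positive probability. For each half of $[w_1,w_2]$ fix a nonzero Lipschitz function with values in $[0,1]$, supported inside that half. At least one half lies on one side of $b/t$; let $\chi$ be its function. Keeping only time $N$ in (\ref{loss}), we get
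\[
R_x(\tau)-R_x\ge qt\,\bE^0_x\phi(\Lambda_N/t,T_N/t),
\]
where $\phi(w,g)$ is $\chi(w)(w-g)^+$ or $\chi(w)(g-w)^+$. For each of these four fixed functions, $\Gamma_\phi>0$ at $s=s_*$. By Lemma \ref{lim} and (\ref{tA}), the loss is at least a constant multiple of $B_{s_*}(A)$, which is the order of $R_x$.
\end{proof}

\appendix
\section{Lemmata}
The results below are standard in type (see \cite{nag,inn}). We give proofs because we need uniformity in $s$, in the initial state and in the test function.

We use the following form of the Perron--Frobenius theorem (\cite[Ch.~III, \S10]{har}, \cite[\S3]{inn}). Let the kernel of an integral operator $\bL$ lie between two positive multiples of one positive integrable function of its second argument. Then there are $e^\psi>0$, a function $h$ bounded away from $0$ and $\infty$, and a probability $\nu$ with $\int h\,d\nu=1$, such that $e^{-n\psi}\bL^n\to h\otimes\nu$ geometrically. The convergence is in operator norm on bounded measurable functions.

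\begin{lemma}\label{spec}
The function $\psi$ is analytic on $J$, with $\psi(0)=\psi(1)=0$ and $\psi''>0$. For $s$ in a compact interval $[s_1,s_2]\subset J$ we have $c\le h_s\le C$. For all $y$, $a$ and $n\ge1$,
\begin{align}
\Big|\bP^s_y(S_n\le a)-\Phi\Big(\frac{a-n\psi'(s)}{\sqrt{n\psi''(s)}}\Big)\Big|&\le\frac C{\sqrt n},\label{BE}\\
\bP^s_y(a-1\le S_n\le a)&\le\frac C{\sqrt n}.\label{conc}
\end{align}
\end{lemma}
\begin{proof}
The kernel of $\bL_s$ lies between $cg_s$ and $Cg_s$, so the quoted theorem applies. The eigenvalue equation gives $\sup h_s\le C\inf h_s$, hence $c\le h_s\le C$. The operators $\bL_0$ and $\bL_1$ are Markov, so $\psi(0)=\psi(1)=0$.

By (A2), $\zeta\mapsto\bL_\zeta$ is analytic in the strip $\operatorname{Re}\zeta\in J$. Put
\[
\bQ_\xi v(y)=\bE^s_y[e^{i\xi S_1}v(X_1)]=e^{-\psi(s)}h_s(y)^{-1}\bL_{s+i\xi}(h_sv)(y).
\]
An isolated simple eigenvalue and its projection depend analytically on the parameter \cite[Ch.~VII]{kato}. So $\psi$ is analytic. By compactness there are $\xi_0>0$ and $\varrho<1$ such that, for $|\xi|\le\xi_0$,
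\begin{equation}\label{dec}
\bQ_\xi^n=e^{n(\psi(s+i\xi)-\psi(s))}\Pi_\xi+\bQ^n_\xi(\mathrm{Id}-\Pi_\xi),\qquad
\|\bQ^n_\xi(\mathrm{Id}-\Pi_\xi)\|\le C\varrho^n .
\end{equation}
Here $\Pi_\xi$ is a projection, $\|\Pi_\xi-\Pi_0\|\le C|\xi|$, and $\Pi_0v=\int vh_s\,d\nu_s$.

Let $g=g_{s_1}\wedge g_{s_2}$, so that $f^s_x\ge cg$. For a finite measure $\sigma$ of mass $|\sigma|$ and a real function $\varphi$,
\[
|\sigma|-\Big|\int e^{i\varphi}d\sigma\Big|\ge\frac1{2|\sigma|}\iint\big(1-\cos(\varphi(y)-\varphi(y'))\big)\,\sigma(dy)\,\sigma(dy'),
\]
and the left side increases with $\sigma$. Apply this to the integral over the middle state in $\bQ_\xi^2$, using $f^s_x(y)f^s_y(z)\ge cg(y)g(z)$. One more step of the chain then gives
\begin{equation}\label{con}
\|\bQ_\xi^3\|\le1-c\,\omega(\xi),\qquad \omega(\xi)=\int(1-\cos\xi\Theta)\,g^{\otimes4}\,d\mu^{\otimes4}.
\end{equation}

The function $\Theta$ is not zero almost everywhere. Otherwise Fubini's theorem would give $\ell(x,y)=\alpha v(y)/v(x)$ almost everywhere, with $v>0$. Then $v=\alpha\bL_0v$ almost everywhere, so $v$ is essentially bounded away from $0$ and $\infty$ by (A1). Iterating, we get $\alpha=1$ and $v$ constant. Thus $f^0=f^1$ almost everywhere, contrary to (A1).

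By Fatou's lemma, $\omega(\xi)\ge c\xi^2$ near $0$. Since $e^{\psi(s+i\xi)-\psi(s)}$ is an eigenvalue of $\bQ_\xi$, (\ref{con}) gives $\psi''(s)\ge c$.

Now apply (\ref{dec}) to $v=1$, noting that $(\mathrm{Id}-\Pi_\xi)1=O(|\xi|)$. After decreasing $\xi_0$, Taylor's formula gives, for $|\xi|\le\xi_0$,
\[
\big|\bE^s_ye^{i\xi(S_n-n\psi'(s))}-e^{-n\psi''(s)\xi^2/2}\big|\le C(|\xi|+n|\xi|^3)e^{-cn\xi^2}+C|\xi|\varrho^n .
\]
Esseen's smoothing inequality \cite[XVI.3]{fel} yields (\ref{BE}), and (\ref{conc}) follows from it.
\end{proof}

\begin{lemma}\label{llt}
Suppose that the model is non-lattice, and fix $M$. Let $\chi(a,z)$ be measurable, bounded by $M$, $M$-Lipschitz in $a$, and zero for $|a|>M$. Then, as $n\to\infty$,
\[
\sqrt{2\pi n\psi''(s)}\;\bE^s_y\chi(S_n-b,X_n)
=e^{-\frac{(b-n\psi'(s))^2}{2n\psi''(s)}}\iint\chi(a,z)h_s(z)\,\nu_s(dz)\,da+o(1),
\]
uniformly in $\chi$, $b$, $y$ and $s\in[s_1,s_2]$.
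\end{lemma}
\begin{proof}
Let $\chi_D$ be the convolution of $\chi$, in $a$, with the Fej\'er kernel whose Fourier transform is supported in $[-D,D]$. Fourier inversion gives
\[
\bE^s_y\chi_D(S_n-b,X_n)=\frac1{2\pi}\int_{-D}^De^{-i\xi b}\,\bQ^n_\xi[\hat\chi_D(\xi,\cdot)](y)\,d\xi .
\]
In a non-lattice model the continuous function $\omega$ is positive away from $0$. So (\ref{con}) gives $\|\bQ^n_\xi\|\le C_De^{-c_Dn\xi^2}$ on $[-D,D]$.

Substitute $\xi=v/\sqrt n$. By (\ref{dec}),
\[
e^{-in\xi\psi'(s)}\bQ_\xi^n-e^{-\psi''(s)v^2/2}\Pi_0\to0
\]
in norm, uniformly in $s$ and in bounded $v$. Also $\hat\chi_D(\xi,\cdot)-\hat\chi(0,\cdot)\to0$ uniformly over the class of $\chi$. Dominated convergence proves the assertion for $\chi_D$, which has the same integral in $a$ as $\chi$.

As $D\to\infty$, $\chi_D\to\chi$ uniformly over the class. For $D\ge1$ we have $|\chi_D(a,z)|\le C_M/(1+a^2)$. Hence
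\[
\sum_{j\in\mathbb Z}\ \sup_{j-1\le a\le j,\ z\in\E}|\chi-\chi_D|(a,z)\to0
\]
uniformly over the class. By (\ref{conc}), the error of replacing $\chi$ by $\chi_D$ in the assertion is at most $C$ times this sum.
\end{proof}

\end{document}
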